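# Bounded-Error Fast Hough Transform: Linearithmic with Multiplications, Log-Cubed with Additions Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

The $FHT2SP$ algorithm of Kazimirov and Nikolaev computes the Hough transform (HT) of a $w\times h$ image in $O(wh\log^3 w)$ additions, along discrete lines with error below $1/2+\lambda$ for a fixed $\lambda>0$. We present an algorithm, $FHT2PC$, that meets the same error bound at lower cost for every image shape. For real or complex images it takes $O(wh\log w)$ exact arithmetic operations, which is optimal for large images among linear algorithms with bounded coefficients. For images over any Abelian group it takes $O(wh\log^2 w)$ additions and subtractions. We also prove that additions alone cannot give such an improvement. For large $w$, $h\ge w$ and $1\le E\le w^{1/4}$, every addition-only algorithm over the nonnegative integers with error at most $E$ performs $\Omega(wh\log^3 w/E^2)$ additions. For $h\ge w$ and constant error this matches $FHT2SP$ and raises the known lower bound by a factor of $\log^2 w$.

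## 1. Introduction

The Hough transform sums an image along a family of discrete lines. An algorithm for it is judged by the number of operations on pixel values and by the orthotropic error, the largest vertical distance between a discrete line and the straight line it represents.

The Brady–Yong algorithm [1] and its extensions to arbitrary sizes [2] use $O(wh\log w)$ additions, but their error grows with $w$. Kazimirov and Nikolaev [3] bounded the error by $1/2+\lambda$, for any fixed $\lambda\in(0,1]$, at the price of $O(wh\log^3 w)$ additions. This leaves open whether the two extra logarithms are needed.

We show that the answer depends on the operations allowed. For a fixed error bound greater than $1/2$, the results are as follows.

| Operations | Upper bound | Lower bound |
|---|---|---|
| $+$, $-$, multiplication by bounded constants (over $\mathbb R$ or $\mathbb C$) | $O(wh\log w)$, Theorem 2 | $\Omega(wh\log w)$, Theorem 3 |
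| $+$, $-$ | $O(wh\log^2 w)$, Theorem 2 | $\Omega(wh\log w)$, Theorem 3 |
| $+$ | $O(wh\log^3 w)$ [3] | $\Omega(wh\log^3 w)$ for $h\ge w$, Theorem 4 |

The upper bounds hold for all shapes, and the lower bounds for sufficiently large $w$ and $h$. Theorem 4 allows any choice of discrete lines and any order of summation.

## 2. Related work

The $FHT2DT$ algorithm handles arbitrary sizes with $O(wh\log w)$ additions and error at most $(\log_2 w)/6+7/12$ [2]. Brady [4] lowered the error of the dyadic scheme by replacing pixels with blocks, called superpixels. The $FHT2SP$ algorithm [3] applies $FHT2DT$ with superpixels of side $\Theta(\log w)$. Its bound is the best we know of for summation along discrete lines with constant error. Error $1/2$ is attained on $n\times n$ images by $KHM$ in $O(n^3/\log n)$ additions [5], and by $ASD2$ in $O(n^{8/3})$ additions for $n$ a power of eight [6].

Fourier methods evaluate line sums of a trigonometrically interpolated image in linearithmic time [7, 8]. Their outputs are weighted combinations of many pixels per column, so they do not compute the transform considered here. Like them, we use the quadratic identity behind Bluestein's algorithm [9]. We apply it to rounded pixel coordinates, with superpixels of constant height, so that every output is an exact sum of one pixel per column.

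Khanipov [10] proved that $\Omega(n^2\log n)$ additions are needed for discrete lines confined to strips of constant width. He asked for stronger lower bounds, and whether subtraction changes the asymptotics. Theorems 2 and 4 answer both questions for the bounded-error HT.

Theorem 3 uses Morgenstern's determinant method [11]. The proof of Theorem 4 borrows three general devices: Wasserstein continuity of smoothed entropy [12], telescoping of entropies over scales as in Tao's entropy decrement argument [13], and the four-corner loop familiar from partially hyperbolic dynamics.

## 3. Algorithm description

Let $I:\mathbb Z_w\times\mathbb Z_h\to\mathbb A$ be an image, where $w\ge2$ and $\mathbb Z_w=\{0,\dots,w-1\}$. Row indices are read modulo $h$. As in [3], we consider the lines
$$l(t,s)(x)=s+\frac{tx}{w-1},\qquad (t,s)\in\mathbb Z_w\times\mathbb Z_h .$$
An HT is specified by discrete lines $P_{t,s}:\mathbb Z_w\to\mathbb Z$. Its output and its error are
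$$J(t,s)=\sum_{x\in\mathbb Z_w} I(x,P_{t,s}(x)),\qquad \mathcal E=\max_{t,s,x}|P_{t,s}(x)-l(t,s)(x)|.$$
We call a discrete line a *pattern* if all its increments are $0$ or $1$. An algorithm is a straight-line program that does not depend on the pixel values. As in [3], index calculations and copying are not counted.

The algorithm $FHT2PC$ (Parabola Convolution) has a parameter $\lambda\in(0,1/2]$; larger tolerances are served by $\lambda=1/2$. Put $k=\lceil5/\lambda\rceil\ge10$.

For $1\le t\le(w-1)/2$, let $\sigma_t=t/(w-1)$, and let $q(t)$ be the least $q\in\{1,2,4,\dots\}$ with $q\sigma_t\ge2/k$. Either $q(t)=1$ or $q(t)\sigma_t<4/k$. Hence, for $q=q(t)$,
$$2/k\le q\sigma_t\le1/2,\qquad (q-1)\sigma_t<4/k. \tag{1}$$
In particular $q<w$ and $t<w/q$.

All slopes with the same $q$ are processed together. Put $L=\lceil w/q\rceil$ and $\alpha=q/(w-1)$. With $[\cdot]$ denoting rounding to the nearest integer, define
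$$\Pi(u)=[k\alpha u^2/2],\qquad a(t)=\lfloor k(\alpha t^2+1)/2\rfloor .$$
We merge the columns in runs of $q$. We then stretch each column $k$ times and shift it by $\Pi$. Finally we convolve with the digital parabola $\{(u,\Pi(u)):|u|<L\}$. For $\xi,t\in\mathbb Z_L$ and $v$ modulo $kh$, these steps are
$$F_q(\xi,y)=\sum_{x:\lfloor x/q\rfloor=\xi}I(x,y),\qquad G(\xi,v)=F_q\!\left(\xi,\left\lfloor\frac{v+\Pi(\xi)}{k}\right\rfloor\right), \tag{2}$$
$$\widehat G(t,v)=\sum_{\xi\in\mathbb Z_L}G\big(\xi,\,v-\Pi(t-\xi)\big). \tag{3}$$

**Algorithm 1 ($FHT2PC$).** *Input:* $I$ and $\lambda$. *Output:* $J$.

1. Set $J(0,s)=\sum_x I(x,s)$.
2. For $q=1,2,4,\dots$ below $w$:
   - form $F_q$ and $G$ by (2);
   - compute $\widehat G$ by fast convolution;
   - set $J(t,s)=\widehat G(t,ks+a(t))$ for all $s$ and all $1\le t\le(w-1)/2$ with $q(t)=q$.
3. Apply steps 1 and 2 to $I'(x,y)=I(x,x-y)$, obtaining $J'$.
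4. For $t>(w-1)/2$, set $J(t,s)=J'(w-1-t,-s)$.

## 4. Theoretical analysis of complexity and accuracy

### 4.1 Accuracy

**Theorem 1.** *For all $w\ge2$, $h\ge1$ and $\lambda\in(0,1/2]$, the algorithm $FHT2PC$ computes an HT with error $\mathcal E<1/2+\lambda$. Each of its discrete lines is a pattern joining $(0,s)$ to $(w-1,s+t)$.*

*Proof.* The case $t=0$ is clear. Let $1\le t\le(w-1)/2$, $q=q(t)$ and $\xi=\lfloor x/q\rfloor$. By (2) and (3), $J(t,s)$ is the sum along
$$P_{t,s}(x)=s+\left\lfloor\frac{a(t)+\Pi(\xi)-\Pi(t-\xi)}{k}\right\rfloor .$$
The values of $\Pi$ are integers, so dropping the floor in $a(t)$ does not change this expression. Since $t^2+\xi^2-(t-\xi)^2=2t\xi$ and $\alpha t=q\sigma_t$, we get
$$P_{t,s}(x)=s+\left\lfloor q\sigma_t\xi+\tfrac12+e(t,\xi)\right\rfloor,\qquad |e(t,\xi)|\le1/k. \tag{4}$$
By (1), $|\sigma_tx-q\sigma_t\xi|<4/k$. The error is therefore less than $1/2+5/k\le1/2+\lambda$.

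When $\xi$ increases by one, (1) shows that the argument of the floor in (4) increases by a number in $[0,1/2+2/k]\subset[0,1]$. So $P_{t,s}$ is a pattern.

For $t>(w-1)/2$, the discrete line is $x-P_{w-1-t,-s}(x)$, with $-s$ read as an integer in (4). This reflection preserves the error and the pattern property. Finally, the error is less than $1$ and $l(t,s)$ is an integer at both ends, so the endpoints are exact. ∎

### 4.2 Computational complexity

We use the following result of Cantor and Kaltofen [14]. There is a bilinear algorithm, valid over every ring, that multiplies polynomials of degree below $m$ with $O(m\log m)$ multiplications, $O(m\log m\log\log m)$ additions and subtractions, and depth $O(\log m)$.

**Theorem 2.** *For all $w\ge2$, $h\ge1$ and $\lambda\in(0,1/2]$, the algorithm $FHT2PC$ can be carried out*

*(a) for $\mathbb A=\mathbb R$ or $\mathbb C$, with $O(\lambda^{-1}wh\log(w/\lambda))$ exact additions, subtractions and multiplications by constants of modulus at most $1$;*

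*(b) for any Abelian group $\mathbb A$, with $O(\lambda^{-1}wh\log^2(w/\lambda))$ additions and subtractions.*

*The implied constants are absolute.*

*Proof.* Consider first the product of a polynomial over $\mathbb A$ and a fixed polynomial with coefficients $0$ and $1$, both of degree below $m$.

In case (a), the radix-two FFT computes it in $O(m\log m)$ operations. The Fourier coefficients of the fixed factor have modulus at most $m$. Multiplication by one of them takes $O(\log m)$ doublings and one multiplication by a constant of modulus at most $1$. For real images, complex numbers are stored as pairs.

In case (b), apply [14] to the ring $\mathbb Z\oplus\mathbb A$ in which products of two elements of $\mathbb A$ are zero. Each multiplication then multiplies an element of $\mathbb A$ by a fixed integer. By the depth bound this integer has modulus $m^{O(1)}$, so doubling and adding replaces the multiplication by $O(\log m)$ group operations. The product costs $O(m\log^2 m)$ operations.

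Now fix $q$. Since $L\le2w/q$, we have $0\le\Pi(u)\le4kw$ for $|u|<L$. Put $m=3L\min(kh,4kw+1)$, so that $m\le15kw^2$. Consider the polynomials
$$\sum_{\xi\in\mathbb Z_L,\ v\in\mathbb Z_{kh}}G(\xi,v)X^{\xi+3Lv},\qquad \sum_{|u|<L}X^{u+L-1+3L(\Pi(u)\bmod kh)} .$$
After reducing their product modulo $X^{3Lkh}-1$, the coefficient of $X^{t+L-1+3Lv}$ is $\widehat G(t,v)$.

The second polynomial has degree below $m$. Cut the first into $O(Lkh/m)$ pieces of length $m$ and multiply each piece separately. Adding the overlaps and reducing takes $O(Lkh)$ additions. Thus (3) costs $O(Lkh\log m)$ operations in case (a) and $O(Lkh\log^2m)$ in case (b).

The widths $L$ sum to at most $4w$ over all $q$. The row sums and the arrays $F_q$, each obtained from the preceding one, cost $O(wh)$ additions. Step 3 doubles the total. ∎

For fixed $\lambda$, part (a) is optimal in its model.

**Theorem 3.** *Fix $E>0$, and let $w$ and $h$ be sufficiently large in terms of $E$. A program over $\mathbb C$ made of operations $(u,v)\mapsto au+bv$ with $|a|,|b|\le1$ that computes an HT with error at most $E$ has $\Omega_E(wh\log w)$ operations.*

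*Proof.* Let $M$ be the $wh\times wh$ matrix of the transform. Take any $\omega\in(2\pi/h)\mathbb Z$ with $0<\omega\le1/(E+1)$ and any integer $j$ with $0\le j\le\omega w/(2\pi)$. There are $r=\Omega_E(wh)$ such pairs. Let $t=[2\pi j(w-1)/(\omega w)]$. For fixed $\omega$, distinct $j$ give distinct $t$. Hence the vectors
$$f(x,y)=\frac{e^{i(\omega y-2\pi jx/w)}}{\sqrt{wh}},\qquad g(t',s)=\frac{\mathbf 1_{t'=t}\,e^{i\omega s}}{\sqrt h}$$
form two orthonormal systems.

Each phase $\omega(P_{t,s}(x)-s)-2\pi jx/w$ has modulus at most $\omega(E+1/2)\le1$. Therefore $\operatorname{Re}\langle Mf,g\rangle\ge\sqrt w/2$, and the $r$ largest singular values of $M$ sum to at least $r\sqrt w/2$.

Let $r'$ be the number of singular values that are at least $\sqrt w/4$. The squares of all singular values sum to $w^2h$. Cauchy–Schwarz gives $r\sqrt w/4\le\sqrt{r'w^2h}$, so $r'=\Omega_E(wh)$.

There are at most $4^{wh}$ minors, so by Cauchy–Binet some minor of order $r'$ has modulus at least $(\sqrt w/4)^{r'}2^{-wh}$. By Morgenstern's theorem [11], every minor of a matrix computed with $N$ such operations has modulus at most $2^N$. The claim follows. ∎

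### 4.3 Complexity of addition-only algorithms

**Theorem 4.** *There are absolute constants $c,w_0>0$ with the following property. Let $h\ge w\ge w_0$ and $1\le E\le w^{1/4}$. Suppose that a program of $N$ additions computes, for all images over the nonnegative integers, an HT with error at most $E$. Then*
$$N\ge c\,\frac{wh\log^3w}{E^2}.$$

The idea is as follows. Each partial sum is shared by a bundle of lines. On the way from an output to a pixel, the top of this bundle can rise by only $O(E)$, which is about $\delta=E/\log w$ per scale. Lemma 1 shows that an addition then determines the slope of a typical line using it, to precision $\delta$ at its own scale. Lemma 2 shows that the heights of the bundle tops are equidistributed at precision $\delta$. So a typical scale needs about $wh/\delta^2$ additions. The notation of this subsection is independent of Section 3.

**The random path.** Let $n$ be the power of two with $w/2<n\le w$. Set the columns numbered $n$ and higher to zero. Remove additions of zero and nodes on which no output depends. There is no cancellation, so every remaining node $g$ is a sum of pixels from distinct columns, and the two operands of an addition use disjoint sets of columns. Let $X(g)\subset[0,n)$ be the union of the intervals $[x,x+1)$ over the columns $x$ of $g$.

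Choose independently and uniformly $\sigma\in[0,1/4)$, $y_0\in[h/4,h/2)$ and a real $x\in[0,n)$. Let $\ell$ be the line with slope $\sigma$ and intercept $y_0$. Assign to it the output $(t,s)=(\lfloor\sigma(w-1)\rfloor,\lfloor y_0\rfloor)$. The discrete line of this output stays in rows $0,\dots,h-1$, and $|\ell(x)-P_{t,s}(\lfloor x\rfloor)|\le E+3$.

Let $S(g)$ be the closure of the set of lines whose assigned output depends on $g$. Any two lines in $S(g)$ differ by at most
$$\Delta=2E+6$$
on $X(g)$, and hence on its convex hull.

Below each input, attach virtual nodes by halving its unit interval repeatedly. These inherit the set $S$ of the input. Let $g_0$ be the output assigned to $\ell$, and let $g_{i+1}$ be the operand or half of $g_i$ whose set $X$ contains $x$. The sets $S(g_i)$ increase with $i$. Conditionally on the history $\mathcal F_i$ generated by $\ell,g_0,\dots,g_i$, the point $x$ is uniform on $X(g_i)$. The same holds at bounded stopping times.

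Let $c(g)$ be the centroid of $X(g)$, and let $\rho(g)$ be the mean distance from a point of $X(g)$ to $c(g)$. Fix a line $U(g)\in S(g)$ that is highest at $c(g)$. Write
$$c_i=c(g_i),\qquad \rho_i=\rho(g_i),\qquad f_i=U(g_i)-\ell,\qquad Z_i=f_i(c_i)\in[0,\Delta],$$
and let $\beta_i$ be the slope of $f_i$.

Put $\kappa_0=0$. Let $\kappa_{r+1}$ be the first time $i>\kappa_r$ with $\rho_i\le\rho_{\kappa_r}/4$. These are bounded stopping times. *Epoch $r$* consists of the times $\kappa_r\le i<\kappa_{r+1}$. It is *$\delta$-bad* if $|\beta_i|\rho_{\kappa_r}>\delta$ for one of these times.

**Lemma 1.** *We have $\sum_r\mathbb E|Z_{\kappa_{r+1}}-Z_{\kappa_r}|\le25\Delta$. For every $\delta>0$, the expected number of $\delta$-bad epochs is at most $176\Delta/\delta$.*

*Proof.* Let $i\le i'\le i''$ be bounded stopping times. We have $U(g_i)\in S(g_{i'})$, and $f_i$ is affine. Therefore
$$f_i(c_{i'})\le Z_{i'},\qquad \mathbb Ef_i(c_{i'})=\mathbb Ef_i(x)=\mathbb EZ_i. \tag{5}$$
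In particular, $\Gamma_r=\mathbb EZ_{\kappa_r}$ is nondecreasing and lies in $[0,\Delta]$.

Put $\varphi=f_{i'}-f_i$ and $\beta=\beta_{i'}-\beta_i$. Since $Z_{i''}\ge\max(f_i,f_{i'})(c_{i''})$, we have
$$|\varphi(c_{i''})|\le2Z_{i''}-f_i(c_{i''})-f_{i'}(c_{i''}).$$
By (5), $\mathbb E|\varphi(c_{i''})|\le2\,\mathbb E(Z_{i''}-Z_i)$. Moreover,
$$\mathbb E\big[|\varphi(x)|\,\big|\,\mathcal F_{i'}\big]\ge|\beta|\rho_{i'}/2,\qquad \mathbb E\big[|\varphi(x)-\varphi(c_{i''})|\,\big|\,\mathcal F_{i''}\big]=|\beta|\rho_{i''}.$$
The first inequality holds because the mean absolute deviation of a variable is at most twice its mean modulus. Consequently, if $\rho_{i''}\le\rho_{i'}/4$ on an event $\Omega\in\mathcal F_{i'}$, then
$$\mathbb E\big[\mathbf 1_\Omega|\beta_{i'}-\beta_i|\rho_{i'}\big]\le8\,\mathbb E(Z_{i''}-Z_i). \tag{6}$$

Let $s_r=\mathbb E|\beta_{\kappa_r}|\rho_{\kappa_r}$. Since $|f_0|\le\Delta$ on $[0,n)$, we have $s_0\le2\Delta$. Applying (6) to $\kappa_{r-1},\kappa_r,\kappa_{r+1}$ gives $s_r\le s_{r-1}/4+8(\Gamma_{r+1}-\Gamma_{r-1})$. Hence $\sum_rs_r\le24\Delta$.

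Now write
$$Z_{\kappa_{r+1}}-Z_{\kappa_r}=\big(Z_{\kappa_{r+1}}-f_{\kappa_r}(c_{\kappa_{r+1}})\big)+\beta_{\kappa_r}(c_{\kappa_{r+1}}-c_{\kappa_r}).$$
By (5), the first term is nonnegative with mean $\Gamma_{r+1}-\Gamma_r$. By Jensen's inequality, the second has mean modulus at most $s_r$. Summation proves the first claim.

For the second claim, let $i'$ be the first time in epoch $r$ with $|\beta_{i'}-\beta_{\kappa_r}|\rho_{\kappa_r}>\delta/2$, or $\kappa_{r+1}$ if there is none. On $\Omega_r=\{i'<\kappa_{r+1}\}$ we have $\rho_{i'}>\rho_{\kappa_r}/4\ge4\rho_{\kappa_{r+2}}$. Applying (6) to $\kappa_r,i',\kappa_{r+2}$ gives $\mathbb P(\Omega_r)\le64(\Gamma_{r+2}-\Gamma_r)/\delta$. These probabilities sum to at most $128\Delta/\delta$.

If epoch $r$ is bad and $\Omega_r$ does not occur, then $|\beta_{\kappa_r}|\rho_{\kappa_r}>\delta/2$. By Markov's inequality, these events contribute at most $48\Delta/\delta$. ∎

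**Equidistribution of heights.** From now on, heights lie on the circle $\mathbb R/(h/4)\mathbb Z$. On this circle, $y_0$ is uniform and independent of $(\sigma,x)$. Let $\|\cdot\|$ denote total variation distance, $\mathsf S_v$ translation by $v$, and $u_D$ the uniform law on $[0,D]$. Note that $\|u_D-\mathsf S_vu_D\|\le|v|/D$.

Let $b\le n$ and $\tau$ be powers of two, possibly with negative exponents, and put $b_p=2^{-p}b$. Let $B_p$ be the dyadic interval of length $b_p$ containing $x$. Let $T_p$ be the dyadic interval of length $\tau/b_p$ containing $\sigma$. Denote their left endpoints by $x_p$ and $\sigma_p$.

Let $z_1,z_2,\dots$ be any random variables satisfying
$$0\le z_p\le\Delta,\qquad \sum_p\mathbb E|z_{p+1}-z_p|\le25\Delta. \tag{7}$$
Put $V_p=\ell(x_p)+z_p$, and let $\nu_p$ be the conditional law of $V_p$ given $(B_p,T_p)$.

**Lemma 2.** *Let $K\ge1$ be an integer, let $D$ be a power of two with $\tau\le D\le b_K/16$, and put $m=\log_2(4D/\tau)$. Then, with an absolute constant $C$,*
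$$\frac1K\sum_{p=1}^K\mathbb E\|\nu_p*u_D-\nu_p*u_{2D}\|\le C\left(\frac{m\Delta/K+\tau}{D}\right)^{1/3}.$$

*Proof.* Let $\eta$ be independent of everything else, with density $e^{-|y|/\mu}/(2\mu)$. Write $\mathsf H$ for differential entropy and $\mathsf I$ for mutual information, in nats.

Let $V,V',Y$ be jointly independent of $\eta$. The conditional density $\psi$ of $V+\eta$ given $Y$ has a $(1/\mu)$-Lipschitz logarithm, on the line and on the circle. Since $\mathsf H(V'+\eta\mid Y)\le-\mathbb E\ln\psi(V'+\eta)$, symmetry gives
$$\big|\mathsf H(V'+\eta\mid Y)-\mathsf H(V+\eta\mid Y)\big|\le\mathbb E|V'-V|/\mu. \tag{8}$$

Define
$$\Phi_p=\mathsf H(z_p+\eta\mid\ell,B_p),\qquad \Psi_p=\mathsf H(V_p+\eta\mid B_p,T_p).$$
By (8), they lie within $\Delta/\mu$ of $\mathsf H(\eta)$ and $\ln(h/4)$, respectively. Hence $\sum_{p\le K}(\Phi_p-\Phi_{p+m})$ and $\sum_{p\le K}(\Psi_{p+m}-\Psi_p)$ are each at most $2m\Delta/\mu$.

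Fix $p\le K$, and put $q=p+m$ and $d_p=\mathbb E|z_q-z_p|$. By (7), $\sum_{p\le K}d_p\le25m\Delta$. We have $B_q\subset B_p$ and $T_p\subset T_q\subset[0,1/4)$, because $|T_q|=4D/b_p\le1/4$.

By (8),
$$\iota_p:=\mathsf I(z_p+\eta;B_q\mid\ell,B_p)\le\Phi_p-\Phi_q+d_p/\mu .$$
Given $B_p$, the interval $B_q$ is independent of $\ell$. The pair $(V_p+\eta,T_p)$ is a function of $(\ell,z_p+\eta,B_p)$. Therefore
$$\mathsf I(V_p+\eta;B_q\mid B_p,T_p)\le\iota_p. \tag{9}$$

Let $W=V_p+\eta+\sigma_p(x_q-x_p)$. By (9), $\mathsf H(W\mid B_q,T_p)\ge\Psi_p-\iota_p$. Also, $W$ is within $\tau+|z_q-z_p|$ of $V_q+\eta$. So (8) gives
$$\iota'_p:=\mathsf I(W;T_p\mid B_q,T_q)\le\Psi_q-\Psi_p+\iota_p+(\tau+d_p)/\mu .$$
Put $e_p=\sqrt{\iota_p}+\sqrt{\iota'_p}$. Summing the bounds on $\iota_p$ and $\iota'_p$ and applying Cauchy–Schwarz, we obtain
$$\frac1K\sum_{p\le K}e_p=O\!\left(\sqrt{(m\Delta/K+\tau)/\mu}\right). \tag{10}$$

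Let $F$ be the law of $V_p+\eta$ given $(B_p,T_p)$, and let $G$ be the law of $W$ given $(B_q,T_q)$. Put $v=x_q-x_p$. Compare both $\mathsf S_{\sigma_pv}F$ and $G$ with the law of $W$ given $(B_q,T_p)$. Pinsker's inequality yields
$$\mathbb E\|\mathsf S_{\sigma_pv}F-G\|\le e_p. \tag{11}$$

Move $T_p$ by $\pm2D/b_p$ into the other half of $T_q$. This replaces $\sigma_p,F$ by $\sigma'_p,F'$ and leaves $G$ unchanged. Move $B_q$ by $\pm b_p/2$ into the other half of $B_p$. This replaces $v,G$ by $v',G'$ and leaves $F$ unchanged. Both moves preserve the distribution of $(B_q,T_p)$, so (11) holds for all four combinations:
$$\mathsf S_{\sigma_pv}F\approx G\approx\mathsf S_{\sigma'_pv}F',\qquad \mathsf S_{\sigma_pv'}F\approx G'\approx\mathsf S_{\sigma'_pv'}F'.$$
Each $\approx$ has mean error at most $e_p$. Since $(\sigma_p-\sigma'_p)(v-v')=\pm D$, eliminating $F'$ gives $\mathbb E\|F-\mathsf S_DF\|\le4e_p$.

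Finally, $u_{2D}=(u_D+\mathsf S_Du_D)/2$, and $\|\nu_p*u_D-F*u_D\|\le\mathbb E|\eta|/D=\mu/D$. Hence
$$\mathbb E\|\nu_p*u_D-\nu_p*u_{2D}\|\le2e_p+\mu/D.$$
Use (10) with $\mu=D^{2/3}(m\Delta/K+\tau)^{1/3}$. ∎

*Proof of Theorem 4.* Put $K=\lfloor(\log_2n)/3\rfloor$ and $R_p=2^{2K-p}$. For large $w$ we have $R_1<n/4=\rho_0$. So for each $p\ge1$ there is a unique epoch $r=r(p)$ with
$$\rho_{\kappa_{r+1}}\le R_p<\rho_{\kappa_r}.$$
Set $z_p=Z_{\kappa_{r(p)+1}}$. Since $r(p)$ is nondecreasing, Lemma 1 gives (7).

From now on, $p$ is uniform on $\{1,\dots,K\}$ and independent of $(\ell,x)$. Define the *type* of epoch $r$ as $\lfloor\log_2(\rho_{\kappa_r}/\rho_{\kappa_{r+1}})\rfloor\ge2$. Since $\sum_{j\ge2}j^{-2}<1$, there is a $j\ge2$ such that epoch $r(p)$ has type $j$ with probability at least $\varepsilon=j^{-2}$. Fix this $j$.

Let $A$ be a power of two, a sufficiently large absolute constant. Let $\delta$ be the least power of two that is at least $A2^{j/4}\Delta/K$, and put
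$$\tau=\frac{\delta}{A4^j},\qquad b_p=\frac{R_p}{2^{j+1}},\qquad\text{so that}\qquad |T_p|=\frac{2\delta}{A2^jR_p}.$$
Here $\Delta\le8w^{1/4}$ and $R_p\ge n^{1/3}/2$, so $|T_p|\le1/4$ for large $w$.

*Step 1: the heights are nearly uniform.* Consider the values $D=2^i\delta$, $i\ge0$, that are less than $8\Delta/\varepsilon$. If there are any, then $2^{j/4}<8j^2K$, so $j=O(\log K)$. For large $w$, all these values are then at most $b_K/16=2^{K-j-5}$.

Lemma 2 applies to each of them, with $m=i+2j+2+\log_2A$. Its bounds sum to at most
$$C\sum_{i\ge0}\left(\frac{i+2j+3+\log_2A}{A\,2^{\,i+j/4}}\right)^{1/3}\le\frac{\varepsilon}{8},$$
provided $A$ is large enough. This choice of $A$ is independent of $j$.

Let $D$ be the first value $2^i\delta$ that is at least $8\Delta/\varepsilon$. Given $(B_p,T_p)$, the height $\ell(x_p)$ is uniform, and $0\le z_p\le\Delta$. So $\nu_p*u_D$ is within $\Delta/D\le\varepsilon/8$ of the uniform law. Altogether,
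$$\mathbb E\|\nu_p*u_\delta-\text{uniform}\|\le\varepsilon/4. \tag{12}$$

*Step 2: a good event.* An epoch of type $j$ equals $r(p)$ for at most $j+1$ values of $p$. By Lemma 1, the probability that $r(p)$ has type $j$ and is $\delta$-bad is at most
$$\frac{176(j+1)\Delta}{\delta K}\le\frac{176(j+1)}{A2^{j/4}}\le\frac\varepsilon4$$
for large $A$.

Let $g'$ be the node of the path at the stopping time $\kappa_{r(p)+1}$, and let $g$ be the preceding node. Write $c'=c(g')$ and $\rho'=\rho(g')$. Since $\rho(g)>\rho_{\kappa_{r(p)}}/4>1/4$, the node $g$ is an addition of the program. By Markov's inequality, $|x-c'|>4\rho'/\varepsilon$ with probability at most $\varepsilon/4$.

Thus, with probability at least $\varepsilon/2$, all of the following hold:
$$b_p<\rho'\le R_p,\qquad |x-c'|\le\frac{4\rho'}{\varepsilon},\qquad |\sigma-\operatorname{slope}U(g)|\le\frac{\delta}{2^j\rho'}. \tag{13}$$

*Step 3: counting.* Let $\theta$ be independent and uniform on $[0,\delta]$. Fix an addition $g$, one of its operands $g'$, and a level $p$. We bound the set of values of $(B_p,T_p,V_p+\theta)$ compatible with (13).

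- The possible intervals $B_p$ have total length at most $10\rho'/\varepsilon$.
- The possible intervals $T_p$ have total length at most $4\delta/(2^j\rho')$.
- Given $B_p$ and $T_p$, the height $V_p+\theta$ lies in a fixed arc of length at most $3\delta$.

To see the last point, note that $z_p=U(g')(c')-\ell(c')$. Hence $V_p=U(g')(c')+\sigma(x_p-c')$. Replacing $\sigma$ by $\sigma_p$ changes this by at most
$$|T_p|\cdot\frac{5R_p}{\varepsilon}=\frac{10j^2\delta}{A2^j}\le\delta .$$

The space of triples (position, slope, height) has volume $nh/16$. The set just described therefore has normalized measure at most $1920\,\delta^2/(\varepsilon2^jnh)$.

There are at most $2N$ pairs $(g,g')$. By the first condition in (13), each pair occurs for at most $j+1$ levels. For each level, take the union of the corresponding sets. The triple $(B_p,T_p,V_p+\theta)$ lies in this union with probability at least $\varepsilon/2$. Since $(B_p,T_p)$ is uniformly distributed, (12) gives
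$$\frac\varepsilon2\le\frac{2N(j+1)}{K}\cdot\frac{1920\,\delta^2}{\varepsilon2^jnh}+\frac\varepsilon4 .$$
Substituting $\varepsilon=j^{-2}$ and $\delta<2A2^{j/4}\Delta/K$, we obtain
$$N\ge c_1\,\frac{2^{j/2}}{j^5}\cdot\frac{nhK^3}{\Delta^2}$$
with an absolute constant $c_1>0$. The factor $2^{j/2}/j^5$ is bounded away from zero. Also $n>w/2$, $K=\Theta(\log w)$ and $\Delta\le8E$. The theorem follows. ∎

**Corollary.** *Consider addition-only algorithms over the nonnegative integers, with $h\ge w$ and $w\to\infty$.*

1. *For every fixed error bound $E>1/2$, the least possible number of additions is $\Theta(wh\log^3w)$.*
2. *Every algorithm with $O(wh\log w)$ additions has error $\Omega(\log w)$.*

*Proof.* The upper bound in the first claim is that of [3]. Both lower bounds follow from Theorem 4 applied with $\max(E,1)$. In the second claim there is nothing to prove if the error exceeds $w^{1/4}$. ∎

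## 5. Discussion

For $h\ge w$, the corollary shows that $FHT2SP$ has optimal order among addition-only algorithms of constant error. It also shows that the logarithmic error of $FHT2DT$ has optimal order at linearithmic cost. Together with Theorem 2(b), it proves that subtraction saves at least a factor of order $\log w$.

The saving in $FHT2PC$ comes from the number of roundings. The dyadic recursion rounds at each of $\log w$ levels and needs a logarithmic superpixel in both directions. Formula (4) involves a constant number of roundings. The enlarged image therefore has at most $\lceil5/\lambda\rceil wh$ pixels, compared with $\Theta(wh\log^2w)$ for $FHT2SP$ at fixed $\lambda$.

Any faster convolution can be inserted into Algorithm 1. A recent preprint [15] announces an exact complex DFT of length $m$ in $O(m(\log m)^{1-10^{-13}})$ operations with unrestricted coefficients. That result would give $O(wh(\log w)^{1-10^{-13}})$ operations for fixed $\lambda$, in a model not covered by Theorem 3. None of our theorems depends on it.

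The results have the following limitations.

- They are asymptotic. We ran no experiments and did not optimize constants.
- Theorem 2(a) assumes exact arithmetic.
- The fast implementations in Theorem 2 need subtraction, whereas $FHT2SP$ works in any Abelian semigroup with a neutral element.
- Theorem 4 does not cover $h<w$, or programs that exploit an idempotent operation such as the maximum.
- With additions and subtractions only, a factor of $\log w$ remains between the upper and lower bounds.

## 6. Conclusion

For any image shape and fixed $\lambda$, the $FHT2PC$ algorithm keeps the error below $1/2+\lambda$ while lowering the $O(wh\log^3w)$ bound of [3]. It uses $O(wh\log w)$ operations for real or complex images, and $O(wh\log^2w)$ additions and subtractions over any Abelian group. For large images, the first bound is optimal among linear programs with bounded coefficients. With additions alone and $h\ge w$, the log-cubed bound is itself optimal.
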